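# A Short Proof of the Two-Grid Spectral Radius Identity for Eigenvector Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Brannick, Kahl, Krzysik, Schroder and Southworth determined the spectral radius of a two-grid method whose transfer operators are built from generalized eigenvectors of the system matrix $A$ and a nonsingular smoother $M$. Their result assumes that $M^{-1}A$ is diagonalizable and presupposes a nonsingular coarse matrix. Under these assumptions, this note proves the result with one chain of equalities, which computes the range of the shifted error operator. The proof uses no left eigenvectors, biorthogonality, block matrices or determinants. It covers repeated eigenvalues and every restriction for which the coarse matrix is nonsingular. The freedom in the restriction is already known; the contribution is the shorter argument.

## 1. Introduction

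Algebraic multigrid (AMG) solves a linear system

$$
A\mathbf{x}=\mathbf{b},\qquad A\in\mathbb{C}^{n\times n},
$$

by alternating relaxation with a correction from a smaller space. Given a smoother $M$, an interpolation $P\in\mathbb{C}^{n\times n_c}$ and a restriction $R\in\mathbb{C}^{n_c\times n}$, one relaxation step followed by one correction multiplies the error by

$$
E_{TG}=\bigl(I-P(RAP)^{-1}RA\bigr)\bigl(I-M^{-1}A\bigr). \tag{1.1}
$$

For Hermitian positive definite (HPD) problems, the best interpolation in the energy norm spans the eigenvectors that the symmetrized smoother damps most slowly [2, 9]. Ali et al. [1] developed a counterpart for non-HPD problems. They take $M^{-1}A$ diagonalizable, and build $P$ and $R$ from the right and left eigenvectors of the pencil $(A,M)$ indexed by a set $\mathcal I$. Their main theorem [1, Theorem 5.1] is the identity

$$
\rho(E_{TG})=\max_{\ell\notin\mathcal I}|1-\lambda_\ell|, \tag{1.2}
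$$

where the $\lambda_\ell$ are the eigenvalues of the pencil. Norm estimates followed in [7, 8]. Closely related spectral formulas occur in the literature on deflation and spectral preconditioning [3, 6].

The earlier proofs discussed below bring $E_{TG}$, or a related matrix, into block diagonal or block triangular form. The proof given here asks only for which $z\ne0$ the matrix $zI-E_{TG}$ is onto. The idea comes from the Hautus test in control theory [5], where the space $\operatorname{range}(P)+\operatorname{range}(zI-S)$ is unchanged by a feedback $S\mapsto S-PK$. Coarse-grid correction is such a feedback. I am not aware of an earlier proof of (1.2) along these lines, and the argument does not invoke any result from control theory.

Section 2 fixes notation, and Section 3 reviews the existing proofs. Section 4 contains the theorem, its proof and its consequences. Section 5 gives two small examples, and Section 6 concludes.

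## 2. Relaxation and correction in matrix form

Throughout, $M$ and $RAP$ are nonsingular, which is exactly what is needed to write down (1.1). Set

$$
S=I-M^{-1}A,\qquad \Pi=P(RAP)^{-1}RA,\qquad \mathcal P=\operatorname{range}(P),
$$

so that $E_{TG}=S-\Pi S$. The formula for $\Pi$ begins with $P$ and gives $\Pi P=P$. Thus

$$
\Pi \text{ maps } \mathbb{C}^n \text{ into } \mathcal P \text{ and fixes every vector of } \mathcal P. \tag{2.1}
$$

A maximum over the empty set is taken to be $0$.

## 3. Review of existing proofs

**Biorthogonality.** The proof in [1] starts with a lemma, obtained by comparing four auxiliary eigenproblems. It says that the left and right eigenvector matrices $V_l,V_r$ make $V_l^*AV_r$ and $V_l^*MV_r$ diagonal. A block calculation then diagonalizes $E_{TG}$. Krzysik et al. [7, Theorem 3.3] shorten the calculation but use the same lemma. When eigenvalues repeat, that lemma needs a matched choice of $V_l$ and $V_r$; see Section 5.1.

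**Block triangular form.** The simplest earlier argument I know is that of Kalfoun, Pierrot and Cagnol [6, Theorem 1], who allow any projection $\Pi$ onto an invariant subspace of $M^{-1}A$. They choose a basis adapted to $\operatorname{range}(\Pi)\oplus\ker(\Pi)$ and write both $M^{-1}A$ and $I-S(I-\Pi)$ as block triangular matrices. They then compare the spectra of the diagonal blocks. To reach (1.2), one identifies the eigenvalues of the common block and uses that $S(I-\Pi)$ and $(I-\Pi)S$ have the same spectrum.

As I recall it, the 2007 paper of Carpentieri, Giraud and Gratton [3] already derives such an eigenvalue formula for a general restriction, also from a triangular form. I have not rechecked its exact formulation.

The observation that only $P$ matters therefore belongs to earlier work. The proof below shares the starting point (2.1) with the triangular argument. It drops the adapted basis, the two block representations, the splitting of their spectra and the exchange of factors. This saving is modest, since that argument is already short. Relative to [1] and [7], the proof removes both the lemma and the block calculation.

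## 4. Two-grid spectral radius for non-HPD problems

**Theorem 4.1.** *Let $A,M\in\mathbb{C}^{n\times n}$ with $M$ nonsingular, and let $\mathbf v_1,\dots,\mathbf v_n$ be a basis of $\mathbb{C}^n$ with $A\mathbf v_\ell=\lambda_\ell M\mathbf v_\ell$. Let $\mathcal I\subseteq\{1,\dots,n\}$ have $n_c$ elements, and let $P\in\mathbb{C}^{n\times n_c}$ have range $\mathcal P=\operatorname{span}\{\mathbf v_\ell:\ell\in\mathcal I\}$. Let $R$ be any restriction for which $RAP$ is nonsingular. Then a number $z\neq0$ is an eigenvalue of $E_{TG}$ if and only if $z=1-\lambda_\ell$ for some $\ell\notin\mathcal I$. In particular,*

$$
\rho(E_{TG})=\max_{\ell\notin\mathcal I}|1-\lambda_\ell|.
$$

*Proof.* Fix $z\ne0$, and note that $S\mathbf v_\ell=(1-\lambda_\ell)\mathbf v_\ell$. By (2.1), $E_{TG}=(I-\Pi)S$ annihilates $\mathbf v_\ell$ for $\ell\in\mathcal I$, so the range of $zI-E_{TG}$ contains $\mathcal P$. Also, $zI-E_{TG}$ and $zI-S$ differ by $\Pi S$, which maps into $\mathcal P$. Hence

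$$
\begin{aligned}
\operatorname{range}(zI-E_{TG})
&=\mathcal P+\operatorname{range}(zI-E_{TG})\\
&=\mathcal P+\operatorname{range}(zI-S)\\
&=\operatorname{span}\{\mathbf v_\ell:\ \ell\in\mathcal I\ \text{ or }\ 1-\lambda_\ell\neq z\}.
\end{aligned}
\tag{4.1}
$$

So $zI-E_{TG}$ is singular exactly when a basis vector is missing from this list, that is, when $z=1-\lambda_\ell$ for some $\ell\notin\mathcal I$. ∎

Theorem 5.1 of [1] is the special case in which $A$ is nonsingular and $\operatorname{range}(R^*)$ is spanned by the left eigenvectors indexed by $\mathcal I$. It is thus proved for every choice of eigenvectors for which its operator $E_{TG}$ is defined. Nothing in the rest of this note is needed for that proof.

The calculation in [1] also shows that $E_{TG}$ is diagonalizable. This can be read off from (4.1) as well.

**Corollary 4.2 (Diagonalizability).** *Under the hypotheses of Theorem 4.1, $E_{TG}$ is diagonalizable. Its eigenvalues, with multiplicity, are $n_c$ zeros together with $1-\lambda_\ell$ for $\ell\notin\mathcal I$.*

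*Proof.* By (4.1), the eigenspace for $z\neq0$ has dimension $\#\{\ell\notin\mathcal I:1-\lambda_\ell=z\}$. The kernel of $E_{TG}$ contains every $\mathbf v_\ell$ with $\ell\in\mathcal I$ or $\lambda_\ell=1$. These counts add up to $n$. ∎

The optimality statement [1, Corollary 5.2] follows in the same generality.

**Corollary 4.3 (Optimality among eigenvector interpolations).** *Let $A$ and $M$ be nonsingular, let $M^{-1}A$ be diagonalizable with $|1-\lambda_1|\ge\dots\ge|1-\lambda_n|$, and fix $n_c<n$. Over all $\mathcal I$, $P$ and $R$ as in Theorem 4.1, the minimum of $\rho(E_{TG})$ is $|1-\lambda_{n_c+1}|$. It is attained by $\mathcal I=\{1,\dots,n_c\}$ with any $R$ for which $RAP$ is nonsingular.*

*Proof.* Every set of $n_c$ indices omits one of $1,\dots,n_c+1$, which gives the lower bound. The stated set attains it. A suitable $R$ exists, for example $R=(AP)^*$. ∎

**Remark 4.4 (Nonsingularity of the coarse matrix).** Suppose that $A$ is nonsingular and $R$ is chosen as in [1]. That is, $AV_r=MV_r\Lambda$ and $V_l^*A=\Lambda V_l^*M$, with $V_r,V_l$ invertible and $\Lambda=\operatorname{diag}(\lambda_\ell)$. Up to invertible factors, $RAP$ is then the principal submatrix on $\mathcal I$ of the invertible matrix $G=V_l^*AV_r$. It is automatically nonsingular in each of two cases.

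1. *$G$ is diagonal*, which is the situation used in [1]. This can always be arranged by taking $V_l^*=(MV_r)^{-1}$, for which $G=\Lambda$.
2. *No eigenvalue has indices both inside and outside $\mathcal I$.* Indeed, $\Lambda G=\Lambda V_l^*MV_r\Lambda=G\Lambda$, so $G_{jk}=0$ whenever $\lambda_j\ne\lambda_k$. Thus $G$ is block diagonal with respect to $\mathcal I$ and its complement, and both blocks are invertible.

**Remark 4.5 (Several relaxation steps).** Keep the hypotheses of Theorem 4.1 and let $\nu=\nu_1+\nu_2\ge1$. The operator $S^{\nu_2}(I-\Pi)S^{\nu_1}$ vanishes on $\mathcal P$ and differs from $S^\nu$ by a map into $\mathcal P$. So (4.1) holds for it, with $S^\nu$ and $(1-\lambda_\ell)^\nu$ in place of $S$ and $1-\lambda_\ell$. Its spectral radius is therefore $\max_{\ell\notin\mathcal I}|1-\lambda_\ell|^\nu$, which recovers the spectral radius assertion of [7, Theorem 3.3].

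**Remark 4.6 (Invariant subspaces).** The first two equalities in (4.1) need only $S\mathcal P\subseteq\mathcal P$. Under that assumption, whether or not $M^{-1}A$ is diagonalizable, $z\ne0$ is an eigenvalue of $E_{TG}$ exactly when $\mathcal P+\operatorname{range}(zI-S)\neq\mathbb{C}^n$. Equivalently, $z$ is an eigenvalue of the map induced by $S$ on $\mathbb{C}^n/\mathcal P$. This is the setting of [6, Theorem 1].

## 5. Examples

### 5.1. A repeated eigenvalue

Take $n=2$, $M=I$, $A=\tfrac12I$, $V_r=I$ and $P=(1,0)^T$. Every nonzero row $R=(r_1,r_2)$ is a left eigenvector of the pencil.

If $r_1=0$, then $RAP=0$ and (1.1) is undefined. So the eigenvector conditions alone do not guarantee a nonsingular coarse matrix.

If $r_1r_2\neq0$, then (1.1) is defined, but $RM\mathbf v_2=r_2\ne0$, so the biorthogonality used in [1] fails. Theorem 4.1 still applies, and indeed

$$
E_{TG}=\frac12\begin{pmatrix}0&-r_2/r_1\\0&1\end{pmatrix},\qquad \rho(E_{TG})=\frac12=|1-\lambda_2|.
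$$

### 5.2. Interpolation that is not an eigenvector

Take $M=I$, $A=\operatorname{diag}(\tfrac12,\tfrac32)$ and $n_c=1$. By Theorem 4.1, interpolating either eigenvector gives spectral radius $\tfrac12$. For $P=(1,1)^T$ and $R=P^TA^{-1}$, however,

$$
E_{TG}=\frac14\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad E_{TG}^2=0.
$$

Thus the minimum in Corollary 4.3 cannot be extended to all transfer operators. That spectral coarse spaces need not minimize the spectral radius was shown by Ciaramella and Vanzan [4].

## 6. Conclusion

Suppose that $M^{-1}A$ is diagonalizable, $P$ spans some of its eigenvectors, and $RAP$ is nonsingular. Then, for $z\neq0$, the range of $zI-E_{TG}$ is spanned by an explicit subset of the eigenvectors. This one fact gives the spectral radius identity of [1], the diagonalizability of $E_{TG}$, and the optimal choice among eigenvector interpolations.
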